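# Slow Adaptation Makes a Neural Field Bump Explore the Ring and Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Ermentrout reduced a neural field with spike frequency adaptation to a phase model for the centroid of a bump, and observed irregular wandering. We study the statistics of this wandering for smooth firing rates and even kernels whose nonconstant Fourier coefficients are nonnegative. Let $g$ and $\beta$ be the strength and rate of adaptation, and let $q$ be the strength of a heterogeneity of arbitrary smooth shape. Suppose the phase model has $d<\infty$ modes. Then, without noise and for almost every initial condition, the recent occupation measure of the bump is uniform on these modes up to a time-averaged squared error $d\beta/g+O(|q|/g)$. The order $\beta/g$ is optimal. A bound of the same order holds for the Fourier-truncated neural field itself, near a stable bump and for weak adaptation. With infinitely many modes, similar bounds hold with high probability over long finite times, and for all time in the presence of noise. For Gaussian-type kernels the noise may be almost exponentially small in $g/\beta$. Finally, for finitely many modes and bounded $q/\beta$, additive noise of intensity between a large constant and $\sqrt{g/\beta}$ gives the phase model a positive Lyapunov exponent on both the ring and the torus.

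## 1 Introduction

A recurrent network can represent a location by a localized bump of activity. Adaptation tires the active cells and pushes the bump away from places it has recently visited. Hopfield proposed this as the mechanism by which a network explores a stored map without sensory input [10], and simulations support the proposal [16]. Itskov et al. combined adaptation with heterogeneous connections to generate long, apparently random sequences of hippocampal activity [11].

Analyses of these networks have concentrated on particular solutions. Stationary, oscillating and traveling bumps are treated in [5], and the effects of noise on stationary and traveling bumps in [12, 13]. Park and Ermentrout [17] allowed a general kernel and a smooth firing rate, and derived a Volterra equation for the centroid. As adaptation increases, their bump is first pinned, then sloshes, and then travels. On the torus they found numerically a mixture of periodic, quasiperiodic and chaotic attractors. They left the effects of noise for general kernels as an open problem.

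A list of attractors does not tell us whether a typical bump actually explores its domain. It might instead settle on a small loop, or on a chaotic set that misses most of the network. In this paper we answer the question for slow adaptation by an inequality that requires no knowledge of the attractors.

The neural field is
$$
\begin{aligned}
u_t&=-u+K*f(u)+\varepsilon\,[\,q\,\mathcal I(u)-gz\,],\\
z_t&=\varepsilon\beta\,(u-z),
\end{aligned}\tag{1}
$$
on $\Omega=(\mathbb R/2\pi\mathbb Z)^m$, $m=1,2$, with $\varepsilon,g,\beta>0$. The heterogeneity
$$
\mathcal I(u)(x)=I(x)+\int_\Omega w(x,x')f(u(x'))\,dx'
$$
consists of a smooth input and a smooth perturbation of the weights. Integrals over $\Omega$ are normalized to total mass one. We write $\bar v$ for the spatial mean of $v$, $v_k$ for its Fourier coefficients, and $(\cdot,\cdot)$ for the $L^2$ product. We assume throughout:

* The firing rate $f$ is smooth and $f'>0$.
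* The kernel $K$ is smooth and even, and $K_k\ge0$ for all $k\neq0$. The mean $K_0$ is arbitrary.
* There is an even bump $u_0=K*f(u_0)$ with $(\partial_if(u_0),\partial_ju_0)=\mu\,\delta_{ij}$ and $\mu>0$.

The last identity holds for every nonconstant bump on the ring, and for nonconstant bumps with square symmetry on the torus. The sign condition holds for the kernels simulated in [17]: $-0.5+3\cos x$ on the ring, a difference of Gaussians with $K_k\propto 2e^{-|k|^2}-3e^{-9|k|^2/4}$ on the torus, and the Fourier truncation of the latter.

Let $\kappa=g/\beta$. We measure how unevenly the bump has recently covered $\Omega$ by a quadratic quantity $E$. Our main observation is that, up to a total derivative, the phase model with $d$ modes expands volume at the rate
$$
\kappa\,(E+\operatorname{div}A)-d,
$$
where $A=O(|q|/g)$ is the drift caused by the heterogeneity. Volume cannot grow forever in a bounded region, so $E$ must be small on average for almost every solution. We obtain four results from this.

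1. For the deterministic phase model with $d<\infty$, the long-time average of $E$ is at most $d/\kappa+O(|q|/g)$ for almost every initial condition (Theorem 1).
2. With infinitely many modes there is a similar bound over long finite times after a tiny random perturbation of the initial state (Theorem 2). With noise, there is one for all time and all initial states (Theorem 3).
3. For the truncated neural field near a stable bump, the adaptation variable is spatially flat up to a mean square error $O((\beta+|q|)/g)$, for almost every initial condition. This requires $\varepsilon g$ to be below a constant that does not depend on $\beta$ (Theorem 4).
4. For $d<\infty$ and bounded $q/\beta$, the phase model with additive noise of intensity $C\le D\le\sqrt\kappa$ has a positive Lyapunov exponent (Theorem 5).

The closest mathematical work concerns self-repelling diffusions. If the memory never fades and there is no heterogeneity, these processes preserve an explicit Gaussian measure. This was shown by Tarrès, Tóth and Valkó on the line [19] and by Benaïm and Gauthier on compact manifolds, including at zero noise [2]; see also [14]. Our total derivative is the exponent of their Gaussian. With fading memory and heterogeneity, that measure is no longer invariant. Uniform limits for normalized memories are proved in [3, 9], in regimes where noise has time to equilibrate the particle in the frozen landscape. No such equilibration takes place here.

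The principle that typical orbits cannot expand volume is the positivity of entropy production [6, 18]. Weighted Fourier measures of coverage like $E$ are used in [15]. The proof of Theorem 5 follows the Fisher information strategy of Bedrossian, Blumenthal and Punshon-Smith [1], and ends with an argument in the style of Furstenberg [8].

Section 2 sets up the phase equation and the volume estimate. Section 3 treats the phase model, Section 4 the neural field, and Section 5 chaos. We close with a discussion of what remains open.

## 2 Derivation of the Phase Equation

Let $u_\theta=u_0(\cdot-\theta)$, $F=f(u_0)$ and $F_\theta=f(u_\theta)$. The adjoint of the linearization $v\mapsto -v+K*(f'(u_\theta)v)$ annihilates the components of $\nabla_\theta F_\theta$. Projecting (1) onto them gives, to leading order,
$$
\mu\,\theta_t=\varepsilon\,(\nabla_\theta F_\theta,\ q\mathcal I(u_\theta)-gz),\qquad z_t=\varepsilon\beta(u_\theta-z).
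$$
This is the reduction of [17], with the sign of $\theta$ reversed. We take it as the definition of the phase model. Section 4 does not rely on it.

Let primes denote derivatives in $\tau=\varepsilon\beta t$, and put $\phi(x)=\mu^{-1}(F_x,z-\bar z)$. Then
$$
\theta'=\kappa\,[A(\theta)-\nabla\phi(\theta)],\qquad \phi'=-\phi+h(\cdot-\theta),
$$
where
$$
A(\theta)=\frac{q}{g\mu}(\nabla_\theta F_\theta,\mathcal I(u_\theta)),\qquad
h(x)=\sum_{k\ne0}h_ke^{ik\cdot x},\qquad h_k=\frac{K_k|F_k|^2}{\mu}\ge0 .
$$
Solving for $\phi$ recovers the Volterra equation of [17], with $H=-\mu\nabla h$. The definition of $\mu$ gives
$$
\sum_k h_k\,kk^T=\mathrm{Id}.\tag{2}
$$

For each pair $\pm k$ with $h_k>0$, take the two functions $\sqrt{2h_k}\cos(k\cdot\theta)$ and $\sqrt{2h_k}\sin(k\cdot\theta)$. List them as $\Xi_1,\Xi_2,\dots$ in order of increasing $|k|$. We call them the *modes*, and denote their number by $d\le\infty$. Set $a_j=\sqrt{2h_k}$ and $\lambda_j=|k|^2\geq 1$. Then
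$$
h(x-\theta)=\sum_j\Xi_j(x)\Xi_j(\theta),\qquad -\Delta\Xi_j=\lambda_j\Xi_j,\qquad \sum_j\lambda_j\Xi_j(\theta)^2=m .
$$
Since $h$ is smooth, $c_h=\sum_j\lambda_ja_j$ is finite. The cosine kernel on the ring has $d=2$, and the truncated torus model of [17] has $d=8$.

Components of $\phi$ orthogonal to the modes decay like $e^{-\tau}$, and we omit them. Writing $\phi=\sum y_j\Xi_j$ and allowing noise of intensity $D\ge0$, we arrive at
$$
\begin{aligned}
d\theta&=\kappa\Big[A(\theta)-\sum_jy_j\nabla\Xi_j(\theta)\Big]d\tau+\sqrt{2D}\,dB,\\
y_j'&=-y_j+\Xi_j(\theta).
\end{aligned}\tag{3}
$$
Here $B$ is a standard Brownian motion in $\mathbb R^m$, and $y(0)$ is a bounded sequence. From now on, $A$ in (3) may be any smooth vector field.

Put $\|y\|^2=\sum_j\lambda_jy_j^2$ and define
$$
\rho_j(\tau)=\int_0^\tau e^{-(\tau-s)}\Xi_j(\theta(s))\,ds=y_j(\tau)-e^{-\tau}y_j(0),
$$
$$
E(\tau)=\|\rho(\tau)\|^2=\sum_{k\neq0}|k|^2h_k\Big|\int_0^\tau e^{-(\tau-s)}e^{-ik\cdot\theta(s)}ds\Big|^2 .
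$$
Thus $E$ is a weighted squared distance from the recent occupation measure of the centroid to the uniform measure. We have $|\rho_j|\le a_j$ and $0\le E\le m$, and $E\to m$ for a stationary bump. We write
$$
\langle G\rangle_T=\frac1T\int_0^TG\,d\tau,\qquad \bar E=\limsup_{T\to\infty}\langle E\rangle_T,\qquad \alpha=\max_\Omega(-\operatorname{div}A).
$$
For a heterogeneity of fixed shape, $\alpha=O(|q|/g)$.

Two identities are used repeatedly. If (3) is restricted to its first $n$ modes, its drift $b$ has divergence
$$
\operatorname{div}b=\kappa\operatorname{div}A+\kappa\sum_{j\le n}\lambda_jy_j\Xi_j(\theta)-n.\tag{4}
$$
If $x\in\mathbb R^n$ is any solution of $x_j'=-x_j+\Xi_j(\theta)$, such as the first $n$ components of $y$ or $\rho$, then
$$
\sum_{j\le n}\lambda_jx_j\Xi_j(\theta)=\|x\|^2+\tfrac12\big(\|x\|^2\big)'.\tag{5}
$$

We combine these with the following estimate. Let $\mathcal N$ be a closed cube, a closed ball, or the product of a cube and a sphere. Let $b=(b^\theta,b^x)$ be a $C^1$ vector field on $\Omega\times\mathcal N$. Assume that $x'=b^x(\theta,x)$ leaves $\mathcal N$ forward invariant for every continuous path $\theta$.

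**Lemma 1.** *Let $X=(\theta,x)$ solve*
$$
d\theta=(b^\theta(X)+e_\tau)\,d\tau+\sqrt{2D}\,dB,\qquad x'=b^x(X),
$$
*where $D>0$, the process $e$ is bounded and progressively measurable, and $X(0)$ has a density and is independent of $B$. Then, almost surely,*
$$
\limsup_{T\to\infty}\Big\langle\operatorname{div}b(X)-\frac{|e|^2}{4D}\Big\rangle_T\le0 .
$$
*If $D=0$ and $e=0$, the same holds without the second term.*

*Proof.* Let $J_T=\exp\int_0^T\operatorname{div}b(X)\,d\tau$. Let $G_R$ be the event that the density of $X(0)$, evaluated at $X(0)$, is at most $R$.

Suppose first that $e=0$. For a fixed path $B$, subtracting $\sqrt{2D}B$ from $\theta$ gives a nonautonomous ODE. Hence $X(0)\mapsto X(T)$ is an injective $C^1$ map of $\Omega\times\mathcal N$ into itself, with Jacobian $J_T$. The change of variables formula gives
$$
\mathbb E[1_{G_R}J_T]\le R\operatorname{vol}(\Omega\times\mathcal N).
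$$

For general $e$, put
$$
Z_T=\exp\Big(-\int_0^T\frac{e\cdot dB}{\sqrt{2D}}-\int_0^T\frac{|e|^2}{4D}\,d\tau\Big),
$$
with $Z_T=1$ when $D=0$. By Girsanov's theorem, under the measure $Z_T\mathbb P$ the process $X$ solves the equation with $e=0$ on $[0,T]$, with the same initial law. Therefore $\mathbb E[1_{G_R}Z_TJ_T]\le R\operatorname{vol}(\Omega\times\mathcal N)$.

By Markov's inequality and the Borel–Cantelli lemma, $Z_TJ_T\le T^2$ for all large integers $T$, almost surely on $G_R$. The stochastic integral is $o(T)$ almost surely, because $e$ is bounded. Taking logarithms gives the claim along integers. This suffices because the integrand is bounded. Finally let $R\to\infty$. ∎

## 3 The Phase Model on the Ring and Torus

We begin with finitely many modes, then pass to general kernels, and finally translate the bounds on $E$ into statements about the path of the bump.

### 3.1 The Truncated Phase Model

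**Theorem 1.** *Let $d<\infty$ and $D=0$. For every $\kappa>0$, every smooth $A$, and Lebesgue almost every initial condition of (3),*
$$
\limsup_{T\to\infty}\,\langle E+\operatorname{div}A(\theta)\rangle_T\le\frac d\kappa .\tag{6}
$$
*In particular, $\bar E\le\alpha+d\beta/g$.*

*Proof.* Every cube $[-R,R]^d$ with $R\ge\max_j a_j$ is forward invariant for $y$. By (4) and (5),
$$
\operatorname{div}b=\kappa\big(\|y\|^2+\operatorname{div}A\big)-d+\tfrac\kappa2\big(\|y\|^2\big)' .
$$
The last term has time average tending to zero, and $\|y\|^2-E=O(e^{-\tau})$. Apply Lemma 1 with a uniformly distributed initial condition, and let $R\to\infty$. ∎

**Remark.** The exceptional set is necessary. When $A=0$, the stationary bump exists for every $\kappa$ and has $\bar E=m$. Note also that only the divergence of $A$ appears. A divergence-free drift of any strength leaves the bound unchanged.

### 3.2 General Kernels

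When $d=\infty$, the number of modes is replaced by the number of modes that lie above the level of uncertainty in the system. We first put the uncertainty in the initial condition.

**Theorem 2.** *Let $D=0$ and $0<\delta\le1$. Fix a state $(\theta^*,y^*)$ with $\sup_j|y_j^*|\le R$. Perturb each of its coordinates independently and uniformly in $[-\delta,\delta]$. Then for any $T,s>0$, with probability at least $1-e^{-s}$,*
$$
\langle E+\operatorname{div}A\rangle_T\le\frac{(R+1)c_h}{T}+\frac{\Lambda+s}{\kappa T},\qquad
\Lambda=m\log\frac\pi\delta+\sum_j\log\Big(1+\frac{e^Ta_j}{\delta}\Big).
$$

*Proof.* Restrict (3) to $n$ modes, and let $E_n$ be the corresponding quantity. Substitute $y=\rho+e^{-\tau}y(0)$ in (4) and apply (5) to $\rho$. Since $E_n(0)=0$ and $E_n(T)\geq0$, the Jacobian of the time-$T$ map satisfies
$$
\log J_T\ge\kappa T\langle E_n+\operatorname{div}A\rangle_T-nT-\kappa(R+1)c_h .
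$$
At time $T$, the coordinate $y_j$ is within $e^{-T}\delta+a_j$ of $e^{-T}y_j^*$. Comparing the volume of the initial box with that of its image gives
$$
\mathbb E J_T\le\Big(\frac\pi\delta\Big)^m\prod_{j\le n}\Big(e^{-T}+\frac{a_j}\delta\Big)\le e^{\Lambda-nT}.
$$
The terms $nT$ cancel, so
$$
\mathbb E\exp\big(\kappa T\langle E_n+\operatorname{div}A\rangle_T\big)\le e^{\Lambda+\kappa(R+1)c_h}.
$$
Because $c_h<\infty$, Gronwall's inequality shows that the truncated paths $\theta$ converge uniformly on $[0,T]$ to the full one. Then $E_n\to E$ by dominated convergence. Fatou's lemma and Markov's inequality finish the proof. ∎

With noise, we can take $T\to\infty$ and no initial condition is exceptional.

**Theorem 3.** *Let $D>0$ and $r_n=\sum_{j>n}\lambda_ja_j^2$. For every initial condition of (3) and every finite $n\le d$, almost surely,*
$$
\limsup_{T\to\infty}\,\langle E+\operatorname{div}A\rangle_T\le\frac n\kappa+r_n+\frac{\kappa r_n^2}{4D}.
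$$
*In particular, if $d<\infty$ then (6) holds at every noise level.*

*Proof.* The drift of $\theta$ is bounded, so $\theta(1)$ has a density by Girsanov's theorem. Choose $x(1)$ uniformly in $[-R,R]^n$, with $R\geq\max_j a_j$, independently of everything else. For $\tau\ge1$ let $x_j'=-x_j+\Xi_j(\theta)$.

Then $(\theta,x)$ solves the $n$-mode system with the additional drift
$$
e=\kappa\sum_{j\le n}(x_j-y_j)\nabla\Xi_j(\theta)-\kappa\sum_{j>n}y_j\nabla\Xi_j(\theta).
$$
The differences $x_j-y_j$ and $y_j-\rho_j$ decay like $e^{-\tau}$. Also $|\rho_j|\le a_j$ and $|\nabla\Xi_j|\le\lambda_ja_j$. Hence
$$
|e|\le\kappa r_n+O(e^{-\tau}),\qquad E\le\|x\|^2+r_n+O(e^{-\tau}).
$$
Lemma 1, applied from time $1$, together with (4) and (5), gives
$$
\limsup_{T\to\infty}\kappa\,\langle\|x\|^2+\operatorname{div}A\rangle_T\le n+\frac{\kappa^2r_n^2}{4D}.
$$
This proves the claim. ∎

To see the size of these bounds, suppose that $K_k\le Ce^{-c|k|^p}$ and $\kappa\ge1$. Counting lattice points gives $r_n\le Ce^{-c'n^{p/m}}$. It also gives $\Lambda\le CT^{1+m/p}$ when $T\ge1$ and $\delta\ge e^{-T}$. Theorem 2 with $s=\kappa$ then says that
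$$
\langle E\rangle_T\le\alpha+C\Big(\frac1T+\frac{T^{m/p}}\kappa\Big)\quad\text{with probability at least }1-e^{-\kappa}.\tag{7}
$$
In Theorem 3, take the least $n$ with $r_n\le\min(1,\sqrt D)/\kappa$. This gives
$$
\bar E\le\alpha+\frac C\kappa\Big[\log\Big(1+\kappa+\frac1D\Big)\Big]^{m/p}\quad\text{almost surely.}\tag{8}
$$

For the difference of Gaussians on the torus, $m/p=1$. The error term in (7) is then small for $1\ll T\ll\kappa$. The one in (8) is small for $\kappa\gg1$ and any noise level $D\ge e^{-o(\kappa)}$.

### 3.3 Coverage and Speed of the Bump Solution

For $\psi=\sum_j\psi_j\Xi_j$, put $[\psi]^2=\sum_j\psi_j^2/\lambda_j$. Let $\psi^\ell(\tau)$ be the average of $\psi(\theta)$ over the window $[\tau,\tau+\ell]$. We establish four statements.

1. Along every path,
$$
|\langle\psi(\theta)\rangle_T|\le[\psi]\Big(\langle E\rangle_T^{1/2}+\frac{\sqrt m}T\Big),\qquad
\limsup_{T\to\infty}\langle(\psi^\ell)^2\rangle_T^{1/2}\le\Big(1+\frac2\ell\Big)[\psi]\,\bar E^{1/2}.
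$$
2. For the heterogeneity used in [17], $I=u_0$ and $w=0$, inequality (6) implies
$$
\sqrt{\bar E/m}\le\frac{|q|}g+\sqrt{\frac{d\beta}{mg}} .
$$
3. If $D=0$ and $A$ is a gradient, as it is when $w=0$, then every solution satisfies, as $T\to\infty$,
$$
\kappa\big(h(0)-\langle E\rangle_T\big)-o(1)\le\langle|\theta'|^2\rangle_T\le\kappa h(0)+o(1).
$$
4. If $D=0$ and $A=0$, then every solution satisfies
$$
\liminf_{T\to\infty}\langle E\rangle_T\ge \frac{h(0)}{1+\kappa h(0)} .
$$

For the first, let $P=\sum_j\psi_j\rho_j$. Then $\psi(\theta)=P+P'$ and $|P|\le[\psi]\sqrt E$. Integrate over $[0,T]$ or over a window, and use the Cauchy–Schwarz and Minkowski inequalities.

For the second, $A=(q/g)\nabla h$. Hence $\operatorname{div}A=-(q/g)\sum_j\lambda_j\Xi_j(0)\Xi_j$ and $[\operatorname{div}A]=\sqrt m\,|q|/g$. Statement 1 and (6) give $\bar E\le\sqrt m\,(|q|/g)\bar E^{1/2}+d/\kappa$, which implies the claim.

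For the third, let $A=-\nabla V$. Then
$$
\big(V(\theta)+\phi(\theta)\big)'=-\frac{|\theta'|^2}\kappa+h(0)-\phi(\theta),
$$
$$
\phi(\theta)=\sum_j\rho_j^2+\tfrac12\Big(\sum_j\rho_j^2\Big)'+O(e^{-\tau}).
$$
Average both identities, and use $0\le\sum_j\rho_j^2\le E$.

For the fourth, note that $\sum_j|\nabla\Xi_j|^2/\lambda_j=h(0)$. The Cauchy–Schwarz inequality gives $|\theta'|^2\le\kappa^2h(0)E+O(e^{-\tau})$. Combining this with statement 3 completes the proof. ∎

Statement 1 turns a small value of $E$ into approximate equidistribution. Suppose $h_k>0$ for $0<|k|_\infty\le R$. The Erdős–Turán–Koksma inequality [4, Theorem 1.21] bounds the discrepancy of a probability measure over boxes by $C_m$ times the sum of $1/R$ and the moduli of its Fourier coefficients in this range. Hence, for every box $U\subset\Omega$ of normalized volume $|U|$,
$$
\limsup_{T\to\infty}\big|\langle1_U(\theta)\rangle_T-|U|\big|\le\frac{C_m}R+C(h,R)\,\bar E^{1/2}.
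$$

If $K_k>0$ for all $k\ne0$, then every nonzero frequency present in $F$ is a mode. As $\bar E\to0$, the long-time mean firing rate $\langle F(x-\theta)\rangle_T$ of the cell at $x$ therefore tends to $\bar F$, uniformly in $x$.

Coverage is also fast. Take $d<\infty$, $D=0$, $w=0$ and $|q|=O(\beta)$. By statement 3, almost every bump has root mean square speed $\sqrt{\kappa h(0)}\,(1+O(1/\kappa))$. This extends the formula $\sqrt{\kappa-1}$, found in [17] for traveling bumps with a cosine kernel. By statement 1, averages of the modes over windows of length $\ell\le1$ have root mean square error $O(1/(\ell\sqrt\kappa))$. The error is thus inversely proportional to the distance traveled at that speed.

**Remark.** Statement 4 shows that the order $1/\kappa$ in (6) is optimal. The coefficient of $|q|/g$ in statement 2 is also optimal. Indeed, the pinned bump has $\bar E=m$, and it is stable for $q>g-\beta>0$, that is, up to the Hopf bifurcation of [17].

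## 4 The Truncated Neural Field Model on the Ring and Torus

We now return to (1). Let $K$ be a trigonometric polynomial, and let $S=\{k\ne0:K_k>0\}$. Let $\mathcal P$ be the space of real trigonometric polynomials with frequencies in $S\cup\{0\}$, with the $L^2$ norm $|\cdot|$. Assume that $I$ and every $w(\cdot,x')$ belong to $\mathcal P$. Then (1) is an ODE on $\mathcal P\times\mathcal P$, as in the bifurcation computations of [17].

We call $u_0$ *stable* if the operator $v\mapsto-v+K*(f'(u_0)v)$ on $\mathcal P$ has the eigenvalue zero with algebraic multiplicity $m$, and all its other eigenvalues have negative real part.

**Theorem 4.** *In this setting, let $u_0$ be stable and let $R>0$. There are constants $g_0,C>0$ and a neighborhood $\mathcal U\subset\mathcal P$ of $\{u_\theta:\theta\in\Omega\}$ with the following property. Suppose that $\varepsilon g\le g_0$, $\beta\le g$ and $|q|\le g$. Then for Lebesgue almost every initial condition with $u(0)\in\mathcal U$ and $|z(0)|\le R$, the activity $u(t)$ eventually stays within $C\varepsilon g$ of $\{u_\theta\}$, and*
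$$
\limsup_{T\to\infty}\frac1T\int_0^T|z-\bar z|^2dt\le C\,\frac{\beta+|q|}g,
$$
$$
\limsup_{T\to\infty}\Big|\frac1T\int_0^T(u-\bar u)\,dt\Big|^2\le C\,\frac{\beta+|q|}g .
$$

So for $\beta,|q|\ll g$, the activity is a bump at each instant and nearly flat on average. There is no error term in $\varepsilon$ in these two bounds, so we may let $\beta$ and $q$ tend to zero at a fixed adaptation strength.

*Proof.* We reduce to a slow manifold and compute the divergence there. Enlarge $R$ so that $R>|u_0|+1$. Use $\gamma=\varepsilon g$ as the small parameter, and treat $\beta/g$ and $q/g$ as slow variables with zero derivative. At $\gamma=0$, the states $u=u_\theta$, $|z|\le R+2$ form a normally attracting manifold of equilibria.

We use Fenichel's theorem [7, Theorem 9.1] in the following form. For small $\gamma$, such a compact manifold persists as a locally invariant manifold, jointly $C^4$ in the slow variables and $\gamma$, which contains all nearby equilibria. A neighborhood of it, of size independent of $\gamma$, has a $C^1$ foliation by stable fibers. Each solution approaches exponentially the solution through the base point of its fiber, provided the latter stays away from the boundary.

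Since $|z|$ decreases when $|z|\ge R$, the part $|z|\le R+1$ of the slow manifold is forward invariant. For small $\mathcal U$ and $\gamma$, our initial conditions project into this part. The projection along fibers is a $C^1$ submersion, so preimages of null sets are null. It therefore suffices to treat almost every point of the slow manifold. This manifold lies within $O(\gamma)$ of $\{u_\theta\}$, which gives the first assertion.

We next absorb the mean adaptation into the bump. For small $c$, the implicit function theorem on even functions gives a solution $u^c$ of $u=K*f(u)-c$ near $u_0$. Put
$$
F^c=f(u^c),\qquad \mu_{ij}(c)=(\partial_iF^c,\partial_ju^c),\qquad \lambda_k(c)=k\cdot\mu(c)^{-1}k .
$$
Then $u^c_k=K_kF^c_k$ for $k\ne0$. Set $c=\gamma\bar z$ and $\sigma=\gamma(z-\bar z)$, and define $\theta$ and $v$ by
$$
u=u^c_\theta+v,\qquad(\nabla_\theta F^c_\theta,v)=0 .
$$
The pair $(\theta,z)$ parametrizes the slow manifold, or a finite cover of it.

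The function $v$ vanishes when $\gamma=0$. It also vanishes when $z=\bar z$ and $q=\beta=0$, because $(u^c_\theta,\bar z)$ is then an equilibrium. Taylor's theorem gives
$$
|v|+|\partial_\theta v|\le C(|\sigma|+\eta),\qquad \eta=\varepsilon(\beta+|q|).\tag{9}
$$
Here and below, constants are uniform in the parameters.

The first equation of (1) reads $u_t=Lv+N(v)-\sigma+\varepsilon q\mathcal I(u)$, where $L$ is the linearization at $u^c_\theta$ and $N$ vanishes to second order. Pair it with $\nabla_\theta F^c_\theta$. The term $Lv$ drops out, and $(\nabla_\theta F_\theta^c,\partial_cu_\theta^c)=0$ by parity. Differentiating the constraint on $v$, we obtain
$$
\big[\mu(c)-(\nabla_\theta^2F^c_\theta,v)\big]\theta_t=\big(\nabla_\theta F^c_\theta,\,-\sigma+N(v)+\varepsilon q\mathcal I(u)\big)+c_t\,(\partial_c\nabla_\theta F^c_\theta,v).
$$
Here $c_t=\varepsilon\beta\gamma(\bar u-\bar z)=O(\varepsilon\beta\gamma)$. By (9),
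$$
\theta_t=-\mu(c)^{-1}\nabla_\theta(F^c_\theta,\sigma)+O(|\sigma|^2+\eta),
$$
and the $\theta$-derivative of the remainder obeys the same bound. The $z$-equation contributes $O(\varepsilon\beta)$ to the divergence. The vector field $b$ on the slow manifold therefore satisfies
$$
\operatorname{div}b=\Gamma+O(|\sigma|^2+\eta),\qquad \Gamma=\sum_{k\in S}\lambda_k(c)\,\sigma_{-k}F^c_ke^{-ik\cdot\theta}.
$$

Now let $\mathcal E=\sum_{k\in S}\lambda_k(c)|\sigma_k|^2/K_k$, so that $\mathcal E\ge c_0|\sigma|^2$ for some $c_0>0$. For $k\in S$,
$$
\partial_t\sigma_k=\varepsilon\beta\big[\gamma(K_kF^c_ke^{-ik\cdot\theta}+v_k)-\sigma_k\big].
$$
Using (9) and the bound on $c_t$, we find
$$
\frac{\mathcal E_t}{2\varepsilon\beta\gamma}=\Gamma-\frac{\mathcal E}\gamma+O(|\sigma|^2+\eta).
$$
Eliminate $\Gamma$. For small $\gamma$, the term $\mathcal E/\gamma$ absorbs the errors $O(|\sigma|^2)$, so
$$
\operatorname{div}b\ge\frac{\mathcal E_t}{2\varepsilon\beta\gamma}+\frac{c_0\gamma}2|z-\bar z|^2-C\eta .
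$$

The first term on the right has time average tending to zero. Lemma 1 bounds the long-time average of $|z-\bar z|^2$ by $C\eta/\gamma=C(\beta+|q|)/g$. Finally, $u-\bar u=(z-\bar z)+(\varepsilon\beta)^{-1}(z-\bar z)_t$. Averaging this identity gives the bound on $u$. ∎

## 5 Chaos on the Ring and Torus

Uniform coverage alone does not imply chaos, since a traveling bump covers the ring uniformly. We now show that noise produces sensitive dependence throughout an unbounded parameter region. The noise may be negligible on the time scale $\kappa^{-1/2}$ on which the bump crosses the domain.

Let $\Phi_T$ be the solution map of (3) for a fixed path $B$, and let $\partial\Phi_T$ be its Jacobian matrix. Nearby solutions thus receive the same additive noise, as they would from a fluctuating velocity input.

**Theorem 5.** *Let $d<\infty$ and $L>0$. There is $C=C(h,L)$ such that, whenever $\|\kappa A\|_{C^1}\le L$ and $C\le D\le\sqrt\kappa$,*
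$$
\chi:=\liminf_{T\to\infty}\frac1T\log\|\partial\Phi_T\|\ge\frac DC
$$
*for almost every initial condition and noise path.*

*Moreover, as $D\to\infty$ in this region, the long-time empirical distributions of $(\theta,\sqrt\kappa\,y)$ along typical solutions converge weakly to a product measure. Under this measure, $\theta$ is uniform and $\sqrt\kappa\,y_j$ is a centered Gaussian of variance $1/\lambda_j$.*

For a heterogeneity of fixed shape, the condition on $\kappa A$ says that $q/\beta$ is bounded. By Fatou's lemma, the Gaussian limit also shows that the constant $d$ in the last assertion of Theorem 3 is optimal.

*Proof.* Use the coordinates $(\theta,Y)$ with $Y=\sqrt\kappa\,y$, and let $N=m+d$. The drift is
$$
b=\sqrt\kappa\,b_0+(\kappa A,-Y),\qquad b_0=\Big(-\sum_jY_j\nabla\Xi_j(\theta),\ \Xi(\theta)\Big).
$$
We follow a covector $p(\tau)=(\partial\Phi_\tau)^{-T}p(0)$ with $|p(0)|=1$, and its direction $v=p/|p|$.

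The equation $p'=Mp$ induces a vector field on the unit sphere with divergence $\operatorname{tr}M-N\,v\cdot Mv$. Here $M=-(\partial b)^T$, so $\operatorname{tr}M=-\operatorname{div}b$. The drift $\tilde b$ of $(\theta,Y,v)$ therefore satisfies
$$
\operatorname{div}\tilde b=-N(\log|p|)' .
$$

Let $\psi(\theta,Y,v)\in\mathbb R^m$ be smooth and compactly supported. Apply Lemma 1 to the field $\tilde b+(D\psi,0,0)$, with $e=-D\psi$. For almost every initial $(\theta,Y,v)$, almost surely,
$$
\limsup_{T\to\infty}\Big[D\big\langle\operatorname{div}_\theta\psi-\tfrac14|\psi|^2\big\rangle_T-\frac NT\log|p(T)|\Big]\le0 .\tag{10}
$$
We have $|p(T)|\le\|\partial\Phi_T\|^{N-1}/\det\partial\Phi_T$. By (4) and (5),
$$
\log\det\partial\Phi_T\ge-(d+mL)T-O(1).\tag{11}
$$

Take a typical solution. Choose times that realize $\chi$ and along which the empirical measures of $(\theta,Y,v)$ converge to a measure $\nu$. Then
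$$
\int\big(\operatorname{div}_\theta\psi-\tfrac14|\psi|^2\big)d\nu\le\frac{N\,[(N-1)\chi+d+mL]}D,\tag{12}
$$
$$
\int\|Y\|^2d\nu\le d+mL,\qquad\int\mathcal LG\,d\nu=0,\tag{13}
$$
for all smooth compactly supported $\psi$ and $G$, where $\mathcal L$ is the generator of $(\theta,Y,v)$. Here (12) follows from (10) and (11). The first part of (13) follows from Theorem 3. The second follows from Itô's formula and the law of large numbers for martingales. In each case it is enough to use a countable dense family of test functions.

The generator has the form
$$
\mathcal L=\sqrt\kappa\,\mathcal Z+\mathcal R+D\Delta_\theta .
$$
Here $\mathcal Z$ is the lift of $b_0$. The first-order operator $\mathcal R$ has coefficients bounded on compact sets, uniformly in the parameters.

Derivatives of modes are linear combinations of modes. Hence $-(\partial b_0)^T=\sum_j\Xi_j(\theta)M_j(Y)$ for certain matrices $M_j$, and
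$$
\mathcal Z=-\sum_jY_j\nabla\Xi_j\cdot\nabla_\theta+\sum_j\Xi_j(\theta)Z_j .
$$
Here $Z_j$ is $\partial_{Y_j}$ plus the field induced by $M_j(Y)$ on the sphere.

Suppose the first claim is false. Then there is a sequence of admissible parameters and typical solutions with $D\to\infty$ and $\limsup\chi/D\le0$. By (13), the corresponding measures are tight. Let $\nu_\infty$ be a limit.

By (12), $\int(\operatorname{div}_\theta\psi-\frac14|\psi|^2)\,d\nu_\infty\le0$ for every $\psi$. Replace $\psi$ by $s\psi$ and let $s\to0$ from either side. This gives $\int\operatorname{div}_\theta\psi\,d\nu_\infty=0$, so
$$
\nu_\infty=d\theta\otimes\nu_*
$$
for a probability measure $\nu_*$ on $\mathbb R^d\times S^{N-1}$.

Divide the second part of (13) by $\sqrt\kappa$. Since $D\le\sqrt\kappa$ and $\int\Delta_\theta G\,d\nu_\infty=0$, the limit satisfies $\int\mathcal ZG\,d\nu_\infty=0$. Apply this to test functions $\Xi_j(\theta)G(Y,v)$ and use orthogonality of the modes. We obtain
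$$
\int(Z_jG-\lambda_jY_jG)\,d\nu_*=0\quad\text{for all }j\text{ and all }G\in C_c^\infty(\mathbb R^d\times S^{N-1}).\tag{14}
$$
Appendix A shows that no probability measure satisfies (14). This proves the first claim.

For the second claim, repeat the argument without $v$. Lemma 1 applied to $b+(D\psi,0)$, together with (11), gives (12) with right side $(d+mL)/D$. Every limit is again of the form $d\theta\otimes\nu_*$, and (14) becomes
$$
\int(\partial_{Y_j}G-\lambda_jY_jG)\,d\nu_*=0.
$$
Thus $e^{\|Y\|^2/2}\nu_*$ has zero distributional gradient, and $\nu_*$ is the stated Gaussian. ∎

## 6 Discussion

The bifurcation diagrams of [17] become increasingly intricate as adaptation grows. Our results show that the long-time statistics become simple in the same limit. A bump that favors part of the domain builds an uneven adaptation profile and spends its time, on average, where that profile is concave. Volume in state space then expands, and almost all nearby solutions must eventually behave differently. The argument is the same whether the final motion is periodic, quasiperiodic or chaotic. For truncated kernels and $\beta,|q|\ll g$, it proves a noise-free form of the exploration proposed in [10], down to the resolution of the modes.

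Several restrictions remain.

* With infinitely many modes and no noise, our bound is useful only on a long finite time interval. We do not exclude confined attractors with extremely thin immediate basins.
* Theorem 4 covers truncated fields with $\varepsilon g\le g_0$. For stronger adaptation, the quadratic errors in its proof compete with the main term.
* When $q$ is comparable to $g$, we bound the deviation from uniformity but do not identify the limiting distribution. For $I=u_0$ and $0<q<g$, a natural guess is $(q/g)\delta_0+(1-q/g)\,d\theta$, whose adaptation profile exactly cancels the input.
* Theorem 5 needs additive noise. It does not show that the deterministic attractors computed in [17] are chaotic.

## Appendix A. Nonexistence of a Solution to (14)

Suppose that a probability measure $\nu_*$ satisfies (14). Fix a pair $\pm k$ with $h_k>0$, and relabel its cosine and sine modes as $\Xi_1,\Xi_2$. Let $e_0=k/|k|$, regarded as a vector in the $\theta$ directions of $\mathbb R^N$. Let $e_1,e_2$ be the coordinate vectors of $Y_1,Y_2$, and put $V_k=\operatorname{span}(e_0,e_1,e_2)$.

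By (2), the spaces $V_k$ together span $\mathbb R^N$. We may therefore choose $k$ so that the orthogonal projection $\Pi v$ onto $V_k$ is nonzero on a set of positive $\nu_*$-measure.

Put $x_i=|k|Y_i$. Using $\nabla\Xi_1=-k\Xi_2$ and $\nabla\Xi_2=k\Xi_1$, we find that $M_1$ and $M_2$ vanish on $V_k^\perp$ and preserve $V_k$. In the basis $e_0,e_1,e_2$,
$$
\frac{M_1}{|k|}=\begin{pmatrix}-x_1&0&-1\\0&0&0\\1&0&0\end{pmatrix},\qquad
\frac{M_2}{|k|}=\begin{pmatrix}-x_2&1&0\\-1&0&0\\0&0&0\end{pmatrix}.
$$
Call these matrices $P_1$ and $P_2$.

By (14), the measure $e^{|x|^2/2}\nu_*$ annihilates $Z_1G$ and $Z_2G$ for every test function $G$. It is therefore invariant under the flows of these complete vector fields. Restrict it to the invariant set $\{\Pi v\ne0\}$, and push it forward by $(Y,v)\mapsto(x,[\Pi v])$. We get a nonzero, locally finite measure $\omega$ on $\mathbb R^2\times\mathbb{RP}^2$. It is invariant under the fields $\partial_{x_i}+P_i$, where a matrix stands for the field it induces on $\mathbb{RP}^2$.

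A measure that annihilates $XG$ and $X'G$ for all test functions also annihilates $[X,X']G$. So $\omega$ is invariant under the brackets of these fields. The first bracket is tangent to the fibers, with matrix
$$
Q(x)=P_2P_1-P_1P_2=\begin{pmatrix}0&x_1&x_2\\x_1&0&1\\x_2&-1&0\end{pmatrix}.
$$
Its bracket with $\partial_{x_1}+P_1$ is also tangent to the fibers, with matrix $Q_1=\partial_{x_1}Q+QP_1-P_1Q$. At the origin,
$$
Q_1(0)=\begin{pmatrix}0&0&0\\2&0&0\\0&0&0\end{pmatrix}.
$$

The eigenvalues of $Q(x)$ are $0$ and $\pm\sqrt{|x|^2-1}$. For $|x|>1$ they are real and distinct, so the only recurrent points of its projective flow are the three eigenlines. By Poincaré recurrence, the support of $\omega$ has at most three points over each such $x$.

The flows of $\partial_{x_i}+P_i$ carry the fibers of the support bijectively onto one another. The fiber over $x=0$ is therefore finite and nonempty. It is invariant under the flows of $Q(0)$ and $Q_1(0)$, so each of its points is a common real eigenline of these two matrices. The only real eigenline of $Q(0)$ is $\mathbb Re_0$, whereas $Q_1(0)e_0=2e_1$. This is a contradiction. ∎
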